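# Designing Information for a Receiver Who Learns

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer who knows the distribution of i.i.d. states commits to a disclosure strategy for $T$ periods. Her receiver is strategic, values information, and has a horizon at least of order $T$. He learns the distribution from past states and draws no inference from her choice of strategy. We show that his learning need not lead to the common-prior outcome. If his prior has a positive Lipschitz density near the truth, the designer's optimal average payoff converges to a limit that does not depend on the prior, and we characterize this limit by a Brownian control problem. Unless the common-prior value is already her first best, the limit strictly exceeds it. With $d+1$ states, and with payoff gaps and patience held fixed, the limit is then only $\Theta(1/d)$ below her first best. A single algorithm has regret $O(\sqrt T\log^2T)$ against the dynamic benchmark for every such prior, even when the receiver does not discount. Finally, the $O(1/d)$ guarantee holds against *every* belief process under which the value of information stays bounded below, as $T\to\infty$ and on average over the true distribution.

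## 1 Introduction

An information designer (she) who serves the same receiver (he) for a long time can ask him to act against his interest today and repay him with better information later. How much she can ask depends on what he believes about future states. Li and Lin (2026) study this relationship when the receiver holds a fixed belief that the designer does not know. They close by asking what happens when the receiver is himself learning the distribution of the states, and whether patience decides the outcome.

For example, consider a platform that classifies each request of a business user and advises him whether to pay for a solution. The platform has served many users and knows how often each class occurs. The user has only his own history. He sees the class of every past request, so after $t$ requests he knows the frequencies up to an error of order $1/\sqrt t$. It is natural to expect that the platform's advantage fades, and that it earns in the long run what it would earn under a common prior.

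Does the receiver's learning justify the common-prior model? We show that it does not when he is patient. Let $U_{\rm FB}$ be the designer's per-period payoff when she dictates the action. Let $U_{\rm IR}$ be her per-period value with a patient receiver who shares her belief. There are $d+1$ states, the receiver's discount factor satisfies $\gamma^T\to e^{-r}$ with $r<\infty$, and information has positive value to him. The players agree to disagree. Our first three results concern a Bayesian receiver whose prior over distributions has a positive Lipschitz density near the truth.

Our first result (Theorem 1) determines the designer's optimal payoff. Per period it converges to a number $W(d,r)$ that is the same for all such priors. Whenever $U_{\rm IR}<U_{\rm FB}$,
$$U_{\rm IR}<W(d,r)<U_{\rm FB}.$$
Thus the receiver's forecasts converge to the truth, yet the designer's gain from his uncertainty is linear in $T$.

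The reason is that the receiver remains uncertain at scale $1/\sqrt T$, and the remaining data can detect differences of exactly that size. The players agree about tomorrow but keep disagreeing about statistics of the rest of the game. The designer promises to repay after those statistics that the receiver overweights.

Our second result (Theorem 2) answers the question about patience. When $d$ or $r$ is large, $W$ is asymptotically an explicit function of $d/(2r)$, which runs from $U_{\rm IR}$ at zero to $U_{\rm FB}$ at infinity. The number of states and the receiver's horizon enter only through their product. Even payoff-irrelevant states count.

Our third result (Theorem 3) shows that the designer need not know the prior. One algorithm has regret $O(\sqrt T\log^2T)$ against the best history-dependent strategy for the known prior. This includes $\gamma=1$.

Our fourth result (Theorem 4) drops the restriction to Bayesian learning. The receiver may hold any belief about the sequence of states, provided that the discounted value of information is always at least some $g>0$. Without knowing his belief or his payoffs, the designer comes within $O(g^{-3/2}/d)$ of her first best as $T\to\infty$, on average over the true distribution. The order $1/d$ is tight. In this sense no forecasting rule protects a best-responding receiver more than Bayes' rule does, up to constants.

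### 1.1 Related Work

The stage game is that of Kamenica and Gentzkow (2011). Li and Lin (2025) learn the fixed prior of myopic receivers, and Pan et al. (2026) learn a fixed updating bias. The closest paper is Li and Lin (2026), from which we take the dynamic benchmark, punishment by silence, and the idea of robustifying a strategy by mixing in full revelation. Like Amin et al. (2013) and Haghtalab et al. (2022), they need the receiver's horizon to be short relative to $T$. They characterize the benchmark through history-independent strategies and arrive at an individual-rationality value in the patient limit. We do not use that characterization. Our receiver evaluates future histories under his own belief, and dependence on realized states is central to our strategies.

Our work also relates to merging of opinions. A prior with an atom at the truth merges with it (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993). A prior with a density merges only in short-run forecasts (Kalai and Lehrer, 1994). That distinction is classical, and Blume and Easley (2006) show that the dimension of the prior governs survival in markets. Our contribution is to compute what the distinction is worth to a principal whose agent may walk away at any time.

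Information serves as a reward in Ball (2023) and Zhao et al. (2024). Adrian and Westerfield (2009) show that a principal shifts payments toward events that a learning agent overweights. The representation of participation constraints by an increasing multiplier comes from limited-commitment contracting (Thomas and Worrall, 1988; Miao and Zhang, 2015; Marcet and Marimon, 2019). Our likelihood approximation is the standard one (Clarke and Barron, 1990). The test in Section 5 is a mixture likelihood-ratio test (Robbins, 1970), and the averaging argument behind it adapts an idea from universal coding (Rissanen, 1984; Merhav and Feder, 1995).

Finally, Camara et al. (2020) and Lin and Chen (2024) relate no-regret behavior to common-prior payoffs. Lin and Chen show that no-swap-regret behavior holds the principal to her static value. Those agents follow a behavioral rule. Ours best responds to the designer's entire strategy, given his beliefs.

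## 2 Models and Preliminaries

### 2.1 Models

**Single-period game.** The state space $\Omega$ has $d+1\ge2$ elements and the action set $A$ is finite. The payoffs of the designer and the receiver are $u,v:A\times\Omega\to[0,1]$. The designer knows the true distribution $\mu$, which has full support. For a direct signaling scheme $\pi:\Omega\to\Delta(A)$ and a belief $q$, let
$$U(\pi)=\sum_{\omega,a}\mu(\omega)\pi(a|\omega)u(a,\omega),\qquad X(\pi,q)=\sum_{\omega,a}q(\omega)\pi(a|\omega)v(a,\omega)-\max_a\sum_\omega q(\omega)v(a,\omega).$$
So $X$ is the receiver's surplus from obedience over acting uninformed. Write $X(\pi)=X(\pi,\mu)$, and write $\|\cdot\|$ for the $\ell_1$ norm. Then $|X|\le1$ and $|X(\pi,q)-X(\pi,q')|\le\|q-q'\|$. The scheme $\pi_{\rm full}$ recommends a receiver-optimal action in each state and maximizes $X(\cdot,q)$ for every $q$. Define
$$U_{\rm FB}=\max_\pi U(\pi),\qquad U_{\rm IR}=\max\{U(\pi):X(\pi)\ge0\},\qquad \Delta=U_{\rm FB}-U_{\rm IR}.$$

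**$T$-period game.** The designer commits to a strategy. In period $t$ she sends a signal that may depend on $\omega_t$, on the whole past, and on public randomization. The receiver chooses $a_t$, and then both players observe $a_t$ and $\omega_t$.

The states are i.i.d. from $\mu$, and $P$ denotes this law. The receiver's belief is a full-support law $Q$ on $\Omega^T$, with forecasts $q_t=Q(\omega_t=\cdot\,|\,\omega^{t-1})$. He knows the designer's strategy but regards $\mu$ as her opinion, so $Q$ does not depend on that strategy. He maximizes $\mathbb E_Q\sum_t\gamma^tv(a_t,\omega_t)$, where $\gamma\in(0,1]$. The designer's payoff is $\mathbb E\sum_tu(a_t,\omega_t)$. Expectations without a subscript are under $P$. The likelihood ratio $\ell_t=Q(\omega^t)/P(\omega^t)$ is a $P$-martingale.

The receiver is *Bayesian with prior $\Pi$* if $Q=\int\theta^{\otimes T}\,\Pi(d\theta)$. Let $\Pi_t$ be his posterior and $e_t=\int\|\theta-\mu\|\,\Pi_t(d\theta)$. Since forecasts are posterior means,
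$$\mathbb E_Q\big[\|q_s-\mu\|\ \big|\ \omega^t\big]\le e_t\qquad(s>t).\tag{1}$$

**Benchmark and regret.** The *dynamic benchmark* $\mathcal U_T^{**}(\Pi)$ is the supremum of the designer's payoff over all strategies and all best responses to them. The payoff of an algorithm is evaluated at the best response that is worst for her. Its *dynamic regret* is the benchmark minus this payoff.

### 2.2 Regularity Assumptions

**Assumption 1 (Information has value).** $b:=X(\pi_{\rm full})>0$.

**Assumption 2 (Regular prior).** On a neighborhood of $\mu$, the prior $\Pi$ has a Lipschitz density that is positive at $\mu$. The prior does not depend on $T$.

**Assumption 3 (Patience).** The discount factor $\gamma=\gamma_T$ satisfies $\gamma^T\to e^{-r}$ for some $r\in[0,\infty)$.

Every Dirichlet prior is regular. The case $r=0$ includes a receiver who does not discount.

### 2.3 Participation and Obedience

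A *plan* is a sequence of direct schemes $\pi_t$, each determined by past states and by public random variables drawn before period $t$. Let $\mathcal G_t$ be generated by $\omega^t$ and those variables. The receiver's continuation surplus is
$$D_t=\mathbb E_Q\Big[\sum_{s>t}\gamma^{s-t}X(\pi_s,q_s)\ \Big|\ \mathcal G_t\Big].$$
The *trigger strategy* for a plan, started at $n$, is silent through period $n$. In each later period it announces $\omega_t$ and a recommendation drawn from $\pi_t(\cdot|\omega_t)$. After the first disobedience it is silent forever.

**Lemma 1.**
(i) *For every strategy and best response, there is a plan depending only on past states such that the designer's payoff is $\sum_t\mathbb EU(\pi_t)$ and $D_t\ge0$ after every history.*
(ii) *Under a trigger strategy started at $n$, every best response obeys through period $t$ almost surely on the event that $D_s>1$ for all $n<s\le t$.*

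*Proof.* (i) Let $\pi_t(a|\omega)$ be the probability that $a_t=a$ given $\omega^{t-1}$ and $\omega_t=\omega$. It is determined by the strategies, so it is the same under $P$ and $Q$. If $D_t<0$ at some $\omega^t$, the receiver gains by ignoring all signals after $\omega^t$.

(ii) Compare a first disobedience in period $s$ with obeying forever. It gains at most $1$ in period $s$ and loses at least $D_s$ afterwards. ∎

The single-period game enters our results through the function
$$h(\lambda)=\max_\pi\{U(\pi)+\lambda X(\pi)\},\qquad\lambda\ge0.$$
We have $h(0)=U_{\rm FB}$. By linear programming duality, $\min h=U_{\rm IR}$. Let $\lambda^*$ be a minimizer.

**Lemma 2.** *We have $h(\lambda)=b\lambda+\tilde h(\lambda)$, where $\tilde h$ is convex, nonincreasing, $1$-Lipschitz and $[0,1]$-valued. If $\lambda,R\ge0$ are random, $\lambda$ is integrable and $\mathbb E[R|\lambda]\le1$, then*
$$\mathbb Eh(\lambda R)\le\mathbb Eh(\lambda)+\mathbb E(1-R)^+.$$

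*Proof.* The first claim follows from
$$\tilde h(\lambda)=\sum_\omega\mu(\omega)\max_a\Big\{u(a,\omega)-\lambda\big(\max_{a'}v(a',\omega)-v(a,\omega)\big)\Big\}.$$
If $R\ge1$, then $\tilde h(\lambda R)\le\tilde h(\lambda)$. If $R<1$, convexity gives $\tilde h(\lambda R)\le\tilde h(\lambda)+1-R$. Finally, $\mathbb E[\lambda R]\le\mathbb E\lambda$. ∎

## 3 Characterization of the Dynamic Benchmark

### 3.1 The Limit Value

Let $B$ be a standard Brownian motion in $\mathbb R^d$, and let
$$L_t=t^{-d/2}\exp\Big(\frac{|B_t|^2}{2t}\Big)=(2\pi)^{-d/2}\int_{\mathbb R^d}e^{z\cdot B_t-t|z|^2/2}\,dz.$$
This is the likelihood ratio of an observer with a flat prior on the drift. For $0<s<t$ we have $\mathbb E[L_t/L_s\,|\,B_{[0,s]}]=1$ and $\mathbb E\log(L_s/L_t)=\frac d2\log\frac ts$. Pinsker's inequality gives
$$\mathbb E(1-L_t/L_s)^+\le\sqrt{(d/4)\log(t/s)}.\tag{2}$$

A *weight process* is a process $y_t=\Lambda_te^{-rt}L_t$ on $(0,1]$, where $\Lambda\ge0$ is finite, adapted, right-continuous and nondecreasing. Define
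$$W(d,r)=\inf_y\ \mathbb E\int_0^1h(y_t)\,dt.$$
One can read $y_t$ as the receiver's Pareto weight. It moves with the likelihood ratio and is pushed up whenever he would otherwise leave.

**Theorem 1.** *Under Assumptions 1–3,*
$$\lim_{T\to\infty}\frac{\mathcal U_T^{**}(\Pi)}T=W(d,r).$$
*If $\Delta>0$, then $U_{\rm IR}<W(d,r)\le U_{\rm FB}-\Delta^3/(4d)$.*

*Proof.* The limit is proved in Appendix B.1. Here we prove the inequalities.

Since $h(0)>U_{\rm IR}$ and $h(\lambda)\ge b\lambda$, there are $0<\lambda_1<\lambda_2$ and $c>0$ with $h\ge U_{\rm IR}+c$ outside $[\lambda_1,\lambda_2]$. There is also $c'>0$ such that, for all $s\in[\frac14,\frac12]$, the event $e^{-r}L_{s+1/2}/L_s>\lambda_2/\lambda_1$ has probability at least $c'$. On that event $y_s$ and $y_{s+1/2}$ cannot both lie in $[\lambda_1,\lambda_2]$. Integrating over $s$ gives $W\ge U_{\rm IR}+cc'/4$.

Next let $\delta=\Delta^2/(2d)$. Set $y_t=0$ for $t<1-\delta$ and $y_t=\lambda^*L_t/L_{1-\delta}$ afterwards. For $t\ge1-\delta$, Lemma 2 and (2) give $\mathbb Eh(y_t)\le U_{\rm IR}+\sqrt{d\delta/2}=U_{\rm IR}+\Delta/2$. Hence $W\le U_{\rm FB}-\delta\Delta/2$. ∎

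For comparison, the gain disappears if the receiver gives positive probability to the designer being exactly right. In particular, $U_{\rm IR}$ is the common-prior value.

**Proposition 1.** *Under Assumptions 1 and 3, if $\Pi$ is a fixed prior with $\Pi(\{\mu\})>0$, then $\mathcal U_T^{**}(\Pi)/T\to U_{\rm IR}$.*

*Proof.* See Appendix B.2. ∎

### 3.2 Effect of Patience and Dimension

Splitting a state into payoff-equivalent copies raises $d$ and leaves $h$ unchanged. We therefore fix $h$ and vary $(d,r)$. For $\zeta>0$, let $Y_\zeta$ have the Pareto law $\Pr(Y_\zeta>x)=x^{-1-1/\zeta}$ for $x\ge1$. Define
$$\Phi(\zeta)=\min_{\lambda\ge0}\mathbb Eh(\lambda Y_\zeta),\qquad\Phi(0)=U_{\rm IR},\qquad\Phi(\infty)=U_{\rm FB}.$$

**Theorem 2.** *Fix $h$ with $b>0$. If $d+r\to\infty$ and $d/(2r)\to\kappa\in[0,\infty]$, then*
$$W(d,r)\to\int_0^1\Phi(\kappa/t)\,dt.$$

*Proof.* See Appendix B.3. ∎

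For the intuition, consider period $tT$. The receiver's forecast is at relative entropy about $d/(2tT)$ from the truth, and he looks about $T/r$ periods ahead. The product $\kappa/t$ measures the disagreement within his horizon. His Pareto weight behaves locally like a reflected geometric Brownian motion, whose stationary law is Pareto.

**Example.** A request is solvable with probability $p<1/2$, and the states are classes of solvable and unsolvable requests. The platform earns $1$ when the user proceeds. The user earns $1$ when he proceeds on a solvable request or stops on an unsolvable one. Then $U_{\rm FB}=1$, $U_{\rm IR}=2p$, and
$$h(\lambda)=1-(1-2p)\lambda+(1-p)(\lambda-1)^+.$$
We have $\mathbb EY_\zeta=1+\zeta$, and $\mathbb E(\lambda Y_\zeta-1)^+=\zeta\lambda^{1+1/\zeta}$ for $\lambda\le1$. Minimizing gives
$$\Phi(\zeta)=1-(1-2p)\Big(\frac{1-2p}{1-p}\Big)^{\zeta}.$$
For $p=0.3$ the common-prior value is $0.6$. The limit in Theorem 2 at $\kappa=1$ is about $0.88$.

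## 4 Achieving No Regret Against the Dynamic Benchmark

Let $\mathrm{LP}_T(\Pi)$ be the maximum of $\sum_t\mathbb EU(\pi_t)$ over plans that depend only on past states and satisfy $D_t\ge0$ everywhere under $\Pi$. This is a finite linear program. By Lemma 1(i), $\mathcal U_T^{**}(\Pi)\le\mathrm{LP}_T(\Pi)$.

### 4.1 Robustification Across Priors

Let $\hat\mu_t$ be the empirical distribution of $\omega^t$, and set
$$n=\lceil\sqrt T\rceil,\qquad\eta=\frac{\log^2T}{\sqrt T},\qquad\rho_t=(d+1)\sqrt{\frac{\log T}t}.$$
Let $\tau$ be the first $t\ge n$ with $\|\hat\mu_t-\mu\|>\rho_t$. Hoeffding's inequality gives $P(\tau\le T)\le2(d+1)/T$. For $T$ large enough that $\eta\le1$, the *robustification* $\tilde\pi$ of a plan $\pi$ equals $(1-\eta)\pi_t+\eta\pi_{\rm full}$ for $t\le\tau$, and $\pi_{\rm full}$ for $t>\tau$.

The mixture secures obedience late in the game, when all regular posteriors are close. The switch at $\tau$ secures obedience early, when the receiver is almost certain that the switch will occur.

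**Lemma 3.** *Let Assumptions 1 and 3 hold, and let $\Pi,\Pi'$ be regular. For all large $T$ and every $\pi$ feasible for $\mathrm{LP}_T(\Pi)$, the trigger strategy for $\tilde\pi$ started at $n$ earns at least $\sum_t\mathbb EU(\pi_t)-\frac32\sqrt T\log^2T$ against prior $\Pi'$.*

*Proof.* See Appendix C. ∎

### 4.2 Full Algorithm

> **Algorithm 1** (input: $u,v,\mu,\gamma,T$).
> 1. Solve $\mathrm{LP}_T(\Pi^0)$ for the uniform prior $\Pi^0$ on $\Delta(\Omega)$.
> 2. Robustify the solution and run its trigger strategy, started at $n$.

**Theorem 3.** *Under Assumptions 1–3, the dynamic regret of Algorithm 1 is at most $3\sqrt T\log^2T$ for all $T$ above a threshold that depends on the instance and the prior.*

*Proof.* Let $c_T=\frac32\sqrt T\log^2T$. By Lemma 3, the algorithm earns at least $\mathrm{LP}_T(\Pi^0)-c_T$ against $\Pi$. Applying Lemma 3 with the two priors exchanged gives
$$\mathrm{LP}_T(\Pi^0)\ge\mathcal U_T^{**}(\Pi^0)\ge\mathrm{LP}_T(\Pi)-c_T\ge\mathcal U_T^{**}(\Pi)-c_T.\qquad∎$$

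## 5 Approaching the First Best Against Arbitrary Beliefs

Could the receiver protect himself by forecasting in some other way? For $g\in(0,1]$, let $\mathcal R_T(g)$ be the set of all receivers $(v,\gamma,Q)$ with
$$\gamma^TX(\pi_{\rm full},q_t)\ge g\quad\text{after every history.}$$
The belief $Q$ may be misspecified, non-stationary, or tailored to $T$ and to the algorithm below. Some lower bound on the value of information is needed, because information is the designer's only currency. We also have to average over $\mu$, because a receiver may happen to be certain of the true distribution.

Fix a Lipschitz probability density $w$ on $\Delta(\Omega)$. Let $p_t$ be the posterior density obtained from $w$ and $\omega^t$. The designer uses $p_t$ only as a test statistic. Set
$$m=\lceil3/g\rceil,\qquad\varepsilon=\frac1{4m},\qquad\Gamma=d\varepsilon^{3/2},\qquad N=\max\{1,\lceil\varepsilon^{-1}\log\Gamma\rceil\},$$
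$$x_k=\frac1{1+e^{-\varepsilon k}},\qquad t_k=\lfloor x_kT\rfloor,\qquad\delta_k=\log\frac{x_{k+1}}{x_k}.$$
For $|k|\le N$, *block $k$* consists of the periods in $(t_{k-1},t_k]$. *Test $k$* is run after period $t_{k+1}$. It passes if
$$p_{t_{k+1}}(\mu)>e^{d\delta_k/4}\,p_t(\mu)\quad\text{for every $t$ in block }k.$$
In words, the designer bets that the evidence for $\mu$ will keep growing.

> **Algorithm 2** (input: $u,\mu,w,g,T$).
> 1. Until a test fails, reveal the state in every period. In blocks $-N,\dots,N$, also request a designer-optimal action.
> 2. If test $k$ is the first to fail, make no more requests. Assign $m$ remaining periods to each request made in $(t_{k-1},t_{k+1}]$, using disjoint sets chosen by a fixed rule.
> 3. In the remaining periods, reveal the state unless the period is assigned to a request that was refused.

As functions of $k$, $\log x_k$ has derivative $\varepsilon(1-x_k)$ and $\log(1-x_k)$ has derivative in $[-\varepsilon,0]$. Hence
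$$\tfrac12\varepsilon(1-x_k)\le\delta_k\le\varepsilon,\qquad\delta_{k-1}\le2\delta_k,\qquad x_{k+1}-x_{k-1}\le(e^{2\varepsilon}-1)(1-x_{k+1}).\tag{3}$$
Since $m(e^{2\varepsilon}-1)<1$, there is room for the assignment when $T$ is large.

**Theorem 4.** *There is an absolute constant $C$ such that the payoff $\mathcal U_T(\mu;v,\gamma,Q)$ of Algorithm 2 satisfies*
$$\limsup_{T\to\infty}\ \sup_{(v,\gamma,Q)\in\mathcal R_T(g)}\ \int\Big(U_{\rm FB}(\mu)-\frac{\mathcal U_T(\mu;v,\gamma,Q)}T\Big)w(\mu)\,d\mu\ \le\ \frac C{g^{3/2}d}.$$

The receiver's belief is fixed inside the integral, while his best response may depend on $\mu$.

*Proof.* Here $C$ denotes absolute constants. Since $\varepsilon\ge g/16$, it suffices to prove the bound $C/\Gamma$. We may assume $\Gamma>3$. We treat "test $k$ passes" as an event about the states, whether or not the test is reached.

*Step 1: compliance.* Suppose a request is made in period $t$ of block $k$, and $Q(\text{test $k$ passes}\,|\,\omega^t)\le1/2$. We claim that every best response complies.

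All tests up to $k-2$ have passed. If test $k$ fails, the first failure is therefore $k-1$ or $k$, and in both cases this request is assigned $m$ periods. The assignment depends only on states that precede those periods. The action $a_t$ affects no signal outside them.

A receiver who refuses could instead comply, use the revealed state in the assigned periods, and act as before in all other periods. In period-$t$ units this costs at most $1$ and gains at least $mg/2>1$. The claim follows.

*Step 2: every belief expects failure, for most $\mu$.* Draw $\mu$ from $w$ and then $\omega^t$ from $\mu$. Given $\omega^t$, the density of $\mu$ is $p_t$. For every continuation of $\omega^t$,
$$\int\mathbf 1\{\text{test $k$ passes for }\mu\}\,p_t(\mu)\,d\mu\le e^{-d\delta_k/4}\int p_{t_{k+1}}(\mu)\,d\mu=e^{-d\delta_k/4}.$$
Average over continuations drawn from $Q(\cdot|\omega^t)$, which does not depend on $\mu$. By Markov's inequality, the condition of Step 1 is violated with probability at most $2e^{-d\delta_k/4}\le C/(d\delta_k)^2$.

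*Step 3: tests rarely fail.* For $w$-almost every $\mu$, the prior $w$ is regular at $\mu$. We have $p_t(\mu)=w(\mu)/\ell_t$, where $\ell_t$ is the likelihood ratio of that prior. Write $a=x_{k-1}$ and $s=x_{k+1}$. By Lemma 4(d) in Appendix A and Donsker's theorem,
$$\limsup_TP(\text{test $k$ fails})\le\Pr\Big(\max_{a\le x\le x_k}\log\frac{L_s}{L_x}\ge-\frac{d\delta_k}4\Big).$$
Let $M_x=|B_x|^2-d\cdot x$, which is a martingale. Then
$$\log\frac{L_s}{L_x}=-\frac d2\log\frac sx+\frac12\Big(\frac{M_s}s-\frac{M_x}x\Big).$$
So the event above requires $\max_{a\le x\le s}|M_x/x-M_a/a|\ge d\delta_k/4$. Moreover,
$$\Big|\frac{M_x}x-\frac{M_a}a\Big|\le\frac{|M_x-M_a|}a+\frac{|M_a|}a\cdot\frac{s-a}a.$$
Each of $M_s-M_a$ and $M_a$ is a sum of $d$ independent centered terms. Their fourth moments are at most $Cd^2s^2(s-a)^2$ and $Cd^2a^4$. By (3), $(s-a)/a\le C\delta_k$. Doob's inequality thus bounds the fourth moment of the maximum by $C(d\delta_k)^2$. By Markov's inequality, the limiting failure probability is at most $C/(d\delta_k)^2$. The reverse Fatou lemma gives the same bound on average over $w$. This step does not involve the receiver.

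*Step 4: total loss.* The designer loses nothing when a request is obeyed, and at most $1$ in any other period. Block $k$, and the periods after test $k$, each make up a fraction at most $1-x_k+o(1)$ of the horizon. By (3), her limiting average loss is at most
$$x_{-N-1}+(1-x_N)+\sum_{|k|\le N}\frac{C(1-x_k)}{(d\delta_k)^2}\le\frac2\Gamma+\frac C{(d\varepsilon)^2}\sum_{|k|\le N}(1+e^{\varepsilon k})\le\frac2\Gamma+\frac{C\Gamma}{d^2\varepsilon^3}.$$
Since $\Gamma^2=d^2\varepsilon^3$, this is at most $C/\Gamma$. ∎

The order $1/d$ cannot be improved. In the example of Section 3.2, let $w$ be supported on distributions with $p\in[0.2,0.4]$. The Bayesian receiver with prior $w$ and $\gamma=1$ belongs to $\mathcal R_T(0.2)$. By Theorem 1, every algorithm loses at least $0.2^3/(4d)$ against him in the limit.

Theorem 4 also gives the order of the gap in Theorem 1 at every $\mu$.

**Corollary 1.** *Under Assumption 1, for an absolute constant $C$,*
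$$\frac{\Delta^3}{4d}\le U_{\rm FB}-W(d,r)\le\frac{C(e^r/b)^{3/2}}d.$$

*Proof.* Only the second inequality is new. Let $w$ be supported within distance $x\le b/2$ of $\mu$. For large $T$, the Bayesian receiver with prior $w$ and $\gamma=e^{-r/T}$ lies in $\mathcal R_T(g)$ with $g=be^{-r}/2$. Theorems 1 and 4 give a $\theta$ within distance $x$ of $\mu$ with $U_{\rm FB}(\theta)-W_\theta\le C/(g^{3/2}d)$. Here a subscript indicates the true distribution.

We have $h_\theta(\lambda)\le h_\mu(\lambda)+x(1+\lambda)\le(1+x/b)h_\mu(\lambda)+x$. Hence $W_\theta\le(1+x/b)W_\mu+x$. Also $U_{\rm FB}(\theta)\ge U_{\rm FB}(\mu)-x$. Let $x\to0$. ∎

## 6 Discussion

Accurate forecasts do not by themselves give a foundation for the common prior in long-run information design. A Bayesian receiver is protected if his prior has an atom at the truth (Proposition 1), or in the limit where his horizon is short relative to $T/d$ (Theorem 2). A patient receiver with a smooth prior concedes almost everything when the state space is rich.

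The assumption that the players agree to disagree is essential. A receiver who took the designer's strategy as proof of $\mu$ would bring us back to the common prior. Our limits also take $T\to\infty$ before $d\to\infty$.

Several questions remain. We have not shown that the rate in Theorem 3 is optimal, and the linear program in Algorithm 1 has size exponential in $T$. We also do not know the value when the designer only estimates $\mu$ from a sample of size comparable to $T$.

## References

Adrian, T. and M. Westerfield (2009). Disagreement and learning in a dynamic contracting model. *Review of Financial Studies*.

Amin, K., A. Rostamizadeh and U. Syed (2013). Learning prices for repeated auctions with strategic buyers. *NeurIPS*.

Ball, I. (2023). Dynamic information provision: Rewarding the past and guiding the future. *Econometrica*.

Blackwell, D. and L. Dubins (1962). Merging of opinions with increasing information. *Annals of Mathematical Statistics*.

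Blume, L. and D. Easley (2006). If you're so smart, why aren't you rich? *Econometrica*.

Camara, M., J. Hartline and A. Johnsen (2020). Mechanisms for a no-regret agent: Beyond the common prior. *FOCS*.

Clarke, B. and A. Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Transactions on Information Theory*.

Haghtalab, N., T. Lykouris, S. Nietert and A. Wei (2022). Learning in Stackelberg games with non-myopic agents. *EC*.

Kalai, E. and E. Lehrer (1993). Rational learning leads to Nash equilibrium. *Econometrica*.

Kalai, E. and E. Lehrer (1994). Weak and strong merging of opinions. *Journal of Mathematical Economics*.

Kamenica, E. and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review*.

Li, C. and T. Lin (2025). Information design with unknown prior. arXiv:2410.05533.

Li, C. and T. Lin (2026). Learning to design information. arXiv:2611.05701.

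Lin, T. and Y. Chen (2024). Generalized principal-agent problem with a learning agent. arXiv:2402.09721.

Marcet, A. and R. Marimon (2019). Recursive contracts. *Econometrica*.

Merhav, N. and M. Feder (1995). A strong version of the redundancy-capacity theorem of universal coding. *IEEE Transactions on Information Theory*.

Miao, J. and Y. Zhang (2015). A duality approach to continuous-time contracting problems with limited commitment. *Journal of Economic Theory*.

Pan, Y., S. Zhao, M. Tambe and Y. Chen (2026). Learning to persuade a biased receiver. arXiv:2605.15331.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*.

Sion, M. (1958). On general minimax theorems. *Pacific Journal of Mathematics*.

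Thomas, J. and T. Worrall (1988). Self-enforcing wage contracts. *Review of Economic Studies*.

Zhao, W., C. Mezzetti, L. Renou and T. Tomala (2024). Contracting over persistent information. *Theoretical Economics*.

## Appendix A: Useful Lemmas

Choose $\varphi:\Omega\to\mathbb R^d$ with mean zero and identity covariance under $\mu$. Every distribution can be written uniquely as $\theta(\omega)=\mu(\omega)(1+z\cdot\varphi(\omega))$. Let $S_t=\sum_{i\le t}\varphi(\omega_i)$.

**Lemma 4 (Laplace approximation).** *Let $\Pi$ be regular. There are $\varepsilon_0,C,c_\Pi>0$ such that, whenever $\|\hat\mu_t-\mu\|\le\varepsilon_0$:*

(a) *$\Pi_t$ is within total variation $C/\sqrt t$ of the posterior from the uniform prior;*

(b) *$e_t\le\|\hat\mu_t-\mu\|+C/\sqrt t$;*

(c) *$\Pi_t(\|\theta-\mu\|\le x)\le C(x\sqrt t)^d$ for $x\le\varepsilon_0$.*

*Moreover:*

(d) *for each $C_0$, $\ell_t=(c_\Pi+o(1))\,t^{-d/2}e^{|S_t|^2/2t}$ as $t\to\infty$, uniformly over $|S_t|\le C_0\sqrt t$.*

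*Proof.* The posterior is proportional to $f_t\,d\Pi$, where $f_t(\theta)=e^{-t\,\mathrm{KL}(\hat\mu_t\|\theta)}$. Choose $\varepsilon_0$ so that, on the ball $\mathcal N$ of radius $2\varepsilon_0$ around $\mu$, we have $\theta\ge\mu/2$ and the density $w=d\Pi/dz$ is Lipschitz and bounded away from zero.

Pinsker's inequality gives $f_t\le e^{-t\|\theta-\hat\mu_t\|^2/2}$ everywhere. The bound $\mathrm{KL}\le\chi^2$ gives $f_t\ge e^{-Ct\|\theta-\hat\mu_t\|^2}$ on $\mathcal N$. Hence
$$\int_{\mathcal N}f_t\,dz\ge ct^{-d/2},\qquad\int_{\mathcal N}\|\theta-\hat\mu_t\|f_t\,dz\le Ct^{-(d+1)/2},\qquad f_t\le e^{-t\varepsilon_0^2/2}\text{ off }\mathcal N.$$
Together with $f_t\le1$, these give (b) and (c). They also show that the measures $f_t\,d\Pi$ and $w(\hat\mu_t)f_t\,dz$ differ by at most $Ct^{-(d+1)/2}$ in total variation. This gives (a).

In the range of (d), it follows that $\ell_t=(w(\mu)+o(1))\int\prod_{i\le t}(1+z\cdot\varphi(\omega_i))\,dz$, with the integral over the simplex. Substitute $z=x/\sqrt t$. Along any sequence with $S_t/\sqrt t\to s$, the product converges to $e^{x\cdot s-|x|^2/2}$. It equals $e^{t\,\mathrm{KL}(\hat\mu_t\|\mu)}f_t$, which is at most $e^{C_0^2-c|x-S_t/\sqrt t|^2}$. Dominated convergence gives (d) with $c_\Pi=(2\pi)^{d/2}w(\mu)$. ∎

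Next we discretize the control problem. Fix $K\ge2$ and let $\xi_k=\sqrt K(B_{k/K}-B_{(k-1)/K})$. Let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$ and $Z_{jk}=e^{-r(k-j)/K}L_{k/K}/L_{j/K}$. For integrable $\mathcal F_j$-measurable multipliers $\nu_j\ge0$, set $\bar y_k=\sum_{j=1}^k\nu_jZ_{jk}$. Define
$$W_K=\inf_\nu\frac1K\sum_{k=1}^{K-1}\mathbb Eh(\bar y_k),\qquad\epsilon_K=\frac{1+r}K+\sqrt{\frac dK}.$$

**Lemma 5 (Discretization and duality).** *Let $b>0$. Then $W_K\to W(d,r)$. Moreover, $W_K$ is the maximum of $\frac1K\sum_{k=1}^{K-1}\mathbb EU(\bar\pi_k)$ over $\mathcal F_k$-measurable schemes $\bar\pi_k$ with*
$$\mathbb E\Big[\sum_{k=j}^{K-1}Z_{jk}X(\bar\pi_k)\ \Big|\ \mathcal F_j\Big]\ge0\quad\text{a.s., for }1\le j<K.\tag{4}$$

*Proof.* Given $\nu$, define a weight process by $y_t=0$ for $t<1/K$ and $y_t=\bar y_ke^{-r(t-k/K)}L_t/L_{k/K}$ on $[k/K,(k+1)/K)$. On that interval, Lemma 2 and (2) give
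$$\mathbb Eh(y_t)\le\mathbb Eh(\bar y_k)+r/K+\sqrt{d/(4k)}.$$
Summing yields $W\le W_K+\epsilon_K$.

Conversely, take a weight process with finite cost. Then $\int_0^1\mathbb Ey_t\,dt<\infty$, and $\mathbb Ey_s\le e^{r(t-s)}\mathbb Ey_t$ for $s<t$. With $\Lambda_0=0$, let
$$\nu_j=\mathbb E\big[(\Lambda_{j/K}-\Lambda_{(j-1)/K})e^{-rj/K}L_{j/K}\ \big|\ \mathcal F_j\big].$$
By independence of increments, $\bar y_k=\mathbb E[y_{k/K}|\mathcal F_K]$. Jensen's inequality gives
$$W_K\le\int_{1/K}^1\mathbb Eh(y_{\lfloor Kt\rfloor/K})\,dt.$$
The linear part of $h$ contributes at most $e^{r/K}b\int_0^1\mathbb Ey_t\,dt$. The contribution of $\tilde h$ converges to $\int_0^1\mathbb E\tilde h(y_t)\,dt$, since $\tilde h$ is bounded and continuous and each path has countably many jumps. Thus $\limsup W_K\le W$.

For duality, consider $\frac1K\sum_k\mathbb E[U(\bar\pi_k)+\bar y_kX(\bar\pi_k)]$. It is affine and continuous in $\nu\in L^1$. It is affine and weak\* continuous in $\bar\pi$, which ranges over a convex weak\* compact subset of $L^\infty$. By Sion's (1958) minimax theorem, $\max_{\bar\pi}\inf_\nu=\inf_\nu\max_{\bar\pi}$. The right side is $W_K$. On the left, the infimum is $\frac1K\sum_k\mathbb EU(\bar\pi_k)$ if (4) holds and $-\infty$ otherwise. ∎

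## Appendix B: Omitted Proofs in Section 3

### B.1 Proof of the Limit in Theorem 1

Fix $K$ and let $n=\lfloor T/K\rfloor$. Limits are taken as $T\to\infty$.

**Coupling.** By the central limit theorem and Skorokhod's representation, $S_n/\sqrt n$ can be coupled with a standard Gaussian vector so that their difference tends to zero in probability. After period $kn$, draw $\xi_k$ from the conditional law in this coupling, given $(S_{kn}-S_{(k-1)n})/\sqrt n$. Under $P$, the $\xi_k$ are independent standard Gaussians. We identify them with the increments in Lemma 5. Also under $P$, the vectors $\xi_{j+1},\xi_{j+2},\dots$ are independent of $\mathcal H_j=\sigma(\omega^{jn},\xi_1,\dots,\xi_j)$.

By Lemma 4(d), for $1\le j\le k\le K$,
$$\frac{\ell_{kn}}{\ell_{jn}}-\frac{L_{k/K}}{L_{j/K}}\to0\tag{5}$$
in probability. Both ratios are nonnegative with mean one, and the second has a fixed law. So (5) also holds in $L^1$. By Lemma 4(b), $e_{jn}\to0$ in probability.

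**Upper bound.** Take any plan from Lemma 1(i) and fix multipliers $\nu$. By $D_{jn}\ge0$ and (1),
$$\mathbb E\Big[\sum_{t>jn}\gamma^{t-1-jn}\frac{\ell_{t-1}}{\ell_{jn}}X(\pi_t)\ \Big|\ \mathcal H_j\Big]\ge-Te_{jn}.$$
Multiply by $\nu_j$ and sum over $j$. Since $\nu_j$ has a fixed integrable law and $e_{jn}\le2$, we have $\mathbb E[\nu_je_{jn}]\to0$. Therefore, uniformly over plans,
$$\sum_t\mathbb EU(\pi_t)\le\sum_t\mathbb Eh(\hat y_t)+o(T),\qquad\hat y_t=\sum_{1\le j<K:\ jn<t}\nu_j\gamma^{t-1-jn}\frac{\ell_{t-1}}{\ell_{jn}}.$$

The first $n$ periods contribute at most $n$, and those after $Kn$ contribute $O(1)$. For $kn<t\le(k+1)n$ with $1\le k<K$, Lemma 2 and the martingale property of $\ell$ give
$$\mathbb Eh(\hat y_t)\le\mathbb Eh(\hat y_{kn+1})+(1-\gamma^n)+\mathbb E\Big(1-\frac{\ell_{(k+1)n}}{\ell_{kn}}\Big)^+.$$
We have $\mathbb E\hat y_{kn+1}=\sum_{j\le k}\gamma^{(k-j)n}\mathbb E\nu_j\to\mathbb E\bar y_k$, and $\hat y_{kn+1}-\bar y_k\to0$ in probability. Hence the first term converges to $\mathbb Eh(\bar y_k)$. By (2) and (5), the other two have limit at most $r/K+\sqrt{d/(4k)}$. Summing and minimizing over $\nu$,
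$$\limsup_T\mathcal U_T^{**}(\Pi)/T\le W_K+\epsilon_K.$$

**Lower bound.** Let $\bar\pi$ attain the maximum in Lemma 5. Let $\eta=K^{-1/3}$, with $K$ so large that $e^{-3r}\eta^2bK\ge2$. Draw the $\xi_k$ publicly. Use the plan $(1-\eta)\bar\pi_k+\eta\pi_{\rm full}$ on $(kn,(k+1)n]$ for $1\le k<K$, and $\pi_{\rm full}$ after $Kn$. Run its trigger strategy started at $n$. Define
$$V_j=\mathbb E_Q\Big[\sum_{k=j}^{K-1}e^{-r(k-j)/K}X(\bar\pi_k)\ \Big|\ \mathcal H_j\Big],\qquad\mathcal E=\sum_{j=1}^{K-1}\big(V_j^-+(K+1)e_{jn}\big).$$
By (4) and the $L^1$ form of (5), $\mathbb EV_j^-\to0$. So $\mathcal E$ is bounded and tends to zero in probability.

We claim that $\max_{n\le t\le Kn}\mathbb E_Q[\mathcal E|\mathcal G_t]\to0$ in $P$-probability. Write
$$\mathbb E_Q[\mathcal E|\mathcal G_t]=\frac{\mathbb E[\mathcal E\,\ell_{Kn}/\ell_n\,|\,\mathcal G_t]}{\ell_t/\ell_n}.$$
The numerator is a nonnegative martingale. Its mean tends to zero, because (5) makes $\ell_{Kn}/\ell_n$ uniformly integrable. By Doob's inequality, its maximum tends to zero in probability. For the denominator, optional stopping gives
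$$P\Big(\min_{n\le t\le Kn}\ell_t/\ell_n\le x^2\Big)\le x+P(\ell_{Kn}/\ell_n\le x).$$
The ratio $\ell_{Kn}/\ell_n$ converges in law to a strictly positive variable. This proves the claim.

Now let $(j-1)n<t\le jn$ with $2\le j\le(1-\eta)K$. For $k\ge j$, the sum of $\gamma^{s-jn}$ over $s\in(kn,(k+1)n]$ is $n(c_Ke^{-r(k-j)/K}+o(1))$, for a constant $c_K\in[e^{-r},1]$. By (1), the surplus after period $jn$, discounted to $jn$ and conditional on $\mathcal H_j$, is at least
$$n\big(e^{-2r}\eta b(K-j)-V_j^--(K+1)e_{jn}-o(1)\big).$$
The periods up to $jn$ cost at most $n$, and $K-j\ge\eta K$. Hence
$$D_t/n\ge e^{-3r}\eta^2bK-1-\mathbb E_Q[\mathcal E|\mathcal G_t]-o(1).$$
By the claim and Lemma 1(ii), the receiver obeys through period $\lfloor(1-\eta)K\rfloor n$ with probability $1-o(1)$. Therefore
$$\liminf_T\mathcal U_T^{**}(\Pi)/T\ge W_K-2\eta-1/K.$$
Let $K\to\infty$ in both bounds and apply Lemma 5. ∎

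### B.2 Proof of Proposition 1

The martingale $\ell_t$ is at least $\Pi(\{\mu\})$, so it has a finite positive limit $P$-almost surely. By Doob's theorem, the posterior is consistent at $\Pi$-almost every $\theta$, hence at the atom. So $e_t\to0$ $P$-almost surely. Let $n=\lceil\sqrt T\rceil$.

Take a plan from Lemma 1(i), and let $\bar D_s=\mathbb E_Q[D_s|\omega^n]\ge0$. For $s>n$,
$$\mathbb E_Q[X(\pi_s,q_s)|\omega^n]=\bar D_{s-1}/\gamma-\bar D_s\ge\bar D_{s-1}-\bar D_s.$$
Summing and using (1) gives $\mathbb E_Q[\sum_{s>n}X(\pi_s)|\omega^n]\ge-Te_n$. Thus the designer's payoff is at most
$$n+\sum_{s>n}\mathbb Eh(\lambda^*\ell_{s-1}/\ell_n)+\lambda^*T\,\mathbb Ee_n.$$
By Lemma 2, this is at most $TU_{\rm IR}+o(T)$.

Conversely, mix a scheme attaining $U_{\rm IR}$ with weight $\eta$ on $\pi_{\rm full}$, and repeat it. Then $D_t\ge(\eta b-e_t)\sum_{s>t}\gamma^{s-t}$. With probability $1-o(1)$, this exceeds $1$ for all $n<t\le T-n$. Apply Lemma 1(ii) and let $\eta\to0$. ∎

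### B.3 Proof of Theorem 2

If $\Delta=0$, both sides equal $U_{\rm FB}$. Assume $\Delta>0$.

**Continuity of $\Phi$.** Write $Y_\zeta=Z^{-\zeta/(1+\zeta)}$ with $Z$ uniform on $(0,1)$. Then
$$\mathbb Eh(\lambda Y_\zeta)=b(1+\zeta)\lambda+\mathbb E\tilde h(\lambda Y_\zeta).$$
This is jointly continuous in $\lambda,\zeta\ge0$, and its minimizers satisfy $\lambda\le1/(b(1+\zeta))$. Since $Y_\zeta\le1/Z$, the product $\lambda Y_\zeta$ at a minimizer tends to zero as $\zeta\to\infty$. So $\Phi$ is continuous on $[0,\infty]$.

**A verification function.** Fix $\zeta\in(0,\infty)$, and write $H(\lambda)=\mathbb Eh(\lambda Y_\zeta)$ and $\Phi=\Phi(\zeta)$. The function $H$ is convex. For $\lambda>0$,
$$H(\lambda)=(1+\tfrac1\zeta)\lambda^{1+1/\zeta}\int_\lambda^\infty h(x)x^{-2-1/\zeta}dx,\qquad\text{so}\qquad\lambda H'=(1+\tfrac1\zeta)(H-h).$$
Since $h'(0+)<0$, the function $H$ has a minimizer $\lambda_\zeta>0$. Define
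$$\psi(\lambda)=\frac{H(\lambda)-\Phi}{(1+\zeta)\lambda}\,\mathbf 1\{\lambda\ge\lambda_\zeta\},\qquad\Psi(\lambda)=\int_0^\lambda\psi.$$
Then $\psi$ is nonnegative, bounded and $C^1$, and $\psi\to b$ at infinity. So $\Psi\le C\lambda$ and $\lambda\le C(1+\Psi)$, with $C$ depending only on $\zeta$ and $h$. We have
$$\zeta\lambda^2\psi'-\lambda\psi\ge\Phi-h,\quad\text{with equality for }\lambda\ge\lambda_\zeta,\qquad\text{and}\qquad|\zeta\lambda^2\psi'|\le1.\tag{6}$$
The equality follows by differentiation. Below $\lambda_\zeta$ we have $H'\le0$, hence $h\ge H\ge\Phi$. The last bound holds because, for $\lambda\ge\lambda_\zeta$,
$$\zeta\lambda^2\psi'=\frac{\mathbb E\tilde h(\lambda Y_\zeta)+\zeta\Phi}{1+\zeta}-\tilde h(\lambda).$$

Since $dL_t=L_t(B_t/t)\cdot dB_t$, Itô's formula writes $\Psi(y_t)$ as the sum of a local martingale, a nondecreasing process caused by increases of $\Lambda$, and a drift at rate
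$$r\big(\zeta_ty_t^2\psi'(y_t)-y_t\psi(y_t)\big),\qquad\zeta_t=\frac{|B_t|^2}{2rt^2}.\tag{7}$$

Suppose first that $\kappa\in(0,\infty)$. Fix $\varepsilon>0$ and a grid $0<a_0<\dots<a_I=1$ with $a_0\le\varepsilon$ and $a_{i+1}=(1+\varepsilon)a_i$. On $[a_i,a_{i+1})$ use the function $\Psi$ for $\zeta=\kappa/a_i$. By the law of large numbers, $\mathbb E|\zeta_t/\zeta-1|\le\varepsilon+o(1)$ uniformly on that interval.

**Lower bound.** It suffices to consider weight processes with cost at most $2$, so that $\int_0^1\mathbb Ey_t\,dt\le2/b$. Choose $t\in[a_{i+1}-r^{-1/2},a_{i+1}]$ with $\mathbb Ey_t\le2\sqrt r/b$.

For stopping times $\sigma\in[a_i,t]$ we have $y_\sigma\le e^r\,\mathbb E[y_t|B_{[0,\sigma]}]$. So the variables $\Psi(y_\sigma)$ are uniformly integrable, and we may take expectations in Itô's formula. By (6) and (7),
$$\frac{\mathbb E\Psi(y_t)}r\ge\int_{a_i}^t\big(\Phi(\kappa/a_i)-\mathbb Eh(y_s)-\varepsilon-o(1)\big)\,ds.$$
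The left side is $O(r^{-1/2})$. Summing over $i$,
$$\liminf W\ge\sum_i(a_{i+1}-a_i)\Phi(\kappa/a_i)-\varepsilon.$$

**Upper bound.** Let $\Lambda=0$ before $a_0$. Afterwards let $\Lambda$ be the smallest nondecreasing process that keeps $y_t\ge\lambda_{\kappa/a_i}$ on each $[a_i,a_{i+1})$. Inside an interval, $\Lambda$ is continuous and increases only where $\psi(y_t)=0$. So the nondecreasing term in Itô's formula vanishes. By (6), the drift is at most $r(\Phi-h(y_t)+|\zeta_t/\zeta-1|)$. Localization and $\Psi\ge0$ give
$$\int_{a_i}^{a_{i+1}}\mathbb Eh(y_t)\,dt\le\frac{\mathbb E\Psi(y_{a_i})}r+(a_{i+1}-a_i)\big(\Phi(\kappa/a_i)+\varepsilon+o(1)\big).$$

It remains to bound $\mathbb Ey_{a_i}$. Choose $c>0$ with $c\Psi\le h$. The drift of $e^{crt}\Psi(y_t)$ is at most $re^{crt}(1+|\zeta_t/\zeta-1|)$. By localization and Fatou's lemma, $\mathbb E\Psi(y_{a_{i+1}-})\le\mathbb E\Psi(y_{a_i})+C$, with $C$ independent of $(d,r)$. The jump at $a_{i+1}$ is at most $\lambda_{\kappa/a_{i+1}}$. Induction on $i$ shows that each $\mathbb Ey_{a_i}$ stays bounded. Therefore
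$$\limsup W\le\sum_i(a_{i+1}-a_i)\Phi(\kappa/a_i)+2\varepsilon.$$
Letting $\varepsilon\to0$ proves the theorem for $\kappa\in(0,\infty)$.

**The endpoints.** The value $W$ is nonincreasing in $r$, because the set of weight processes grows with $r$. It is nondecreasing in $d$ by Lemma 5: an extra coordinate multiplies $Z_{jk}$ by an independent factor with conditional mean one, so schemes that ignore it still satisfy (4). Also $U_{\rm IR}\le W\le U_{\rm FB}$.

If $\kappa=0$, raise $d$ to $\lceil2\kappa'r\rceil$ and then let $\kappa'\to0$. If $\kappa=\infty$, raise $r$ to $d/(2\kappa')$ and then let $\kappa'\to\infty$. ∎

## Appendix C: Omitted Proof in Section 4

*Proof of Lemma 3.* Let $D_t$ and $D'_t$ be the continuation surpluses of $\tilde\pi$ under $\Pi$ and $\Pi'$. We show that $D'_t>1$ whenever $n<t\le T-n$ and $\tau>t$.

At such histories $\|\hat\mu_t-\mu\|\le\rho_n\to0$, so Lemma 4 applies to both priors. By (1), under either prior the conditional mean of $X(\pi_{\rm full},q_s)$ is at least $b/2$ for every $s>t$. Let $\beta=be^{-r}/4$, so that $\gamma^Tb/2\ge\beta$ for large $T$.

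*Case 1: $t\ge T/\log^2T$.* We have $X(\tilde\pi_s,q)\ge(1-\eta)X(\pi_s,q)+\eta X(\pi_{\rm full},q)$ for all $s$ and $q$. Since $\pi$ is feasible, $D_t\ge\eta\beta(T-t)$.

The continuation surplus is a minimum, over uninformed rules $a_s(\omega^{s-1})$, of conditional expectations of functions of the states. These functions do not depend on the prior and are bounded in absolute value by $T-t$. By Lemma 4(a), $|D_t-D'_t|\le C(T-t)/\sqrt t$. Hence, for large $T$,
$$D'_t\ge\frac{T-t}{\sqrt T}\big(\beta\log^2T-C\log T\big)>1.$$

*Case 2: $t<T/\log^2T$.* Let $s=\lfloor T/\sqrt{\log T}\rfloor$, so $s\ge2t$. Let $\bar\mu$ be the empirical distribution over $(t,s]$. If $\tau>s$, then
$$\|\bar\mu-\mu\|\le\frac{s\rho_s+t\rho_t}{s-t}\le4\rho_s.$$
If these states are drawn from $\theta$, Hoeffding's inequality gives $\|\bar\mu-\theta\|\le2\rho_s$ except with probability $O(T^{-2})$. By Lemma 4(c), the receiver's conditional probability of $\tau>s$ is therefore at most
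$$\Pi'_t(\|\theta-\mu\|\le6\rho_s)+O(T^{-2})\le C(\rho_s\sqrt t)^d+O(T^{-2})=O\big((\log T)^{-d/4}\big).$$
Outside that event the plan is $\pi_{\rm full}$ after period $s$. So $D'_t\ge-s+\beta(T-s)-o(T)>1$.

By Lemma 1(ii), the receiver obeys throughout $(n,T-n]$ on the event $\tau>T$. Relative to $\sum_t\mathbb EU(\pi_t)$, the designer loses at most $2n+\eta T+T\,P(\tau\le T)$. For large $T$ this is at most $\frac32\sqrt T\log^2T$. ∎
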